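# Every Linear Index Coding Rate Is a Slope of a Shannon Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-Fano and $p$-non-Fano index coding instances detect the characteristic of the field, provided that the code is linear. We show that linearity itself can be imposed, at the level of rates, by constraints that bind all codes. Let $P$ be a nonempty finite or cofinite set of primes. From any index coding instance with $m$ users we construct a unicast instance with $O_P(m^2)$ users. We then express an $(m+1)$-dimensional section of its Shannon capacity region exactly in terms of the linear codes of the original instance. At one vertex, this section spans the cone over the convex hull of the rate vectors of vector linear codes with characteristic in $P$. In particular, the reciprocal of the linear broadcast rate in characteristic $p$ is a slope of a capacity region in which nonlinear codes and vanishing error are allowed. We also prove the corresponding result for polymatroids: the convex cone generated by the rank functions of $n$ subspaces, over finite fields with characteristic in $P$, is a coordinate projection of a face of the almost entropic cone. Hence the linear rank inequalities for $P$ are precisely the inequalities in those $n$ variables that hold on this face.

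## I. INTRODUCTION

In index coding [1], [2], a server broadcasts to users who each want one message and already hold some of the others. The problem has two theories. The first allows every code. Its object is the Shannon capacity region, which is governed by information inequalities. The second allows only vector linear codes over a finite field, and it is governed by linear rank inequalities and matroid representations [3].

The two theories give different answers [4], [5], and the second depends on the field through its characteristic [6]. The standard witnesses are the Fano and non-Fano matroids and their analogues for each prime $p$ [7]. Matroids of this kind yield characteristic-dependent rank inequalities [5], [8], [9]. Sharififar, Sadeghi and Aboutorab [10] turned them into the $p$-Fano and $p$-non-Fano index coding instances, with $2p^2+4p+3$ users. In the former, an encoding matrix of optimal rate forces the identity $p\boldsymbol I=\boldsymbol 0$. In the latter, it rules this identity out. Both arguments assume that there is an encoding matrix.

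Can side information enforce that assumption too, so that the second theory becomes part of the first? The classical reductions among matroids, network coding and index coding [3], [11]–[13] do not do this. They send linear codes to linear codes and general codes to general codes. For codes with no slack, Fano-type configurations do force a group structure on the alphabet [14], [15], and rigidity of this kind underlies the undecidability theorems of [16], [17]. Capacity, however, is a limit, and codes that only approach it need not have this structure [15].

For limits of entropy functions, Yashfe [18] proved a Desargues-type theorem and deduced undecidability. More recently, deciding whether the broadcast rate is below a given integer was shown to be complete for recursively enumerable sets [19, Theorem 9]. This translates each single question "is the linear rate below $c$?" into a question about nonlinear codes. It does not supply one instance whose capacity carries the linear rate or the linear region.

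In this paper we construct such an instance, for every index coding instance and every nonempty finite or cofinite set of characteristics. The converse starts from an arbitrary sequence of nonlinear codes with vanishing error. It ends with exact linear codes, of finite length, over finite fields. The same method identifies the cone of linear rank functions with a projection of a face of the almost entropic cone.

Two restrictions should be kept in mind. The results concern rates and entropies, and we do not claim that a good nonlinear encoder is close to a linear map. Also, the linear region appears as a cone at a vertex: a code with $r$ transmissions is seen at distance of order $1/r$ from that vertex.

The paper proceeds as follows.

- Section II gives the model and the published results that we use.
- Section III proves the polymatroid result, Theorem 1. We first obtain a modular lattice, and from it a ring with a real-valued rank. That ring need not have any finite-dimensional representation. The main new step, Proposition 4, is a finite set of equations that extracts matrices over finite fields from it.
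- Section IV constructs the index coding instance and determines the section of its capacity region in Theorem 2. Corollary 2 recovers the linear region and the linear broadcast rate.

## II. SYSTEM MODEL AND BACKGROUND

### A. Notation

We write $[n]=\{1,\dots,n\}$. For a set $K$ of vectors, $\operatorname{conv}K$ is its convex hull, and $K^{\downarrow}$ is the set of nonnegative vectors that are coordinatewise at most some member of $K$. Rings are associative and have a unit.

Throughout, $P$ is a nonempty set of primes that is finite or cofinite. A *$P$-field* is a finite field with characteristic in $P$. Let $\Pi$ be the product of the primes in $P$ if $P$ is finite, and of the primes outside $P$ otherwise. The *characteristic equation* of $P$ is

$$\Pi\cdot 1=0\quad(P\text{ finite}),\qquad \Pi\cdot \omega=1\quad(P\text{ cofinite}),\tag{1}$$

where $\omega$ is an unknown. It can be satisfied by square matrices over a finite field exactly when that field is a $P$-field. For $\Pi=p$, its two forms are the conditions enforced by the $p$-Fano and $p$-non-Fano instances.

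### B. System Model

An instance $\mathcal I=\{B_i,\ i\in[m]\}$ has $m$ independent uniform messages $X_i$ on finite alphabets $\mathcal X_i$. User $i$ wants $X_i$ and knows all other messages except those indexed by its interfering set $B_i\subseteq[m]\setminus\{i\}$. A code consists of a broadcast $Y\in\mathcal Y$, which is any function of the messages, and a decoder for each user.

**Definition 1 (Capacity Region).** Message lengths $(\ell_i)$ are *achievable with broadcast length $b$* if there is a sequence of codes, with scales $\tau\to\infty$, such that
$$\tau^{-1}\log|\mathcal X_i|\to\ell_i,\qquad \limsup\tau^{-1}\log|\mathcal Y|\le b,$$
and the error probability tends to zero. The achievable vectors form the Shannon capacity region, scaled by $b$.

Requiring zero error defines a subset of this region. That subset is closed, convex and closed under decreasing coordinates, by diagonalization, time sharing and restriction of alphabets.

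### C. Linear Index Code

**Definition 2 (Linear Index Code).** Let $r\ge1$ and $t_1,\dots,t_m\ge0$ be integers. An $(r,\boldsymbol t)$ *linear code* over $\mathbb F$ consists of matrices $\boldsymbol H_i\in\mathbb F^{r\times t_i}$ and $\boldsymbol G_i\in\mathbb F^{t_i\times r}$ with

$$\boldsymbol G_i\boldsymbol H_i=\boldsymbol I_{t_i},\qquad \boldsymbol G_i\boldsymbol H_j=\boldsymbol 0\quad(j\in B_i).\tag{2}$$

The server sends $\sum_i\boldsymbol H_iX_i$. User $i$ subtracts its side information and applies $\boldsymbol G_i$.

Let $\Lambda_P(\mathcal I)$ be the set of rate vectors $\boldsymbol t/r$ of linear codes over $P$-fields. The *linear broadcast rate* $\lambda_q(\mathcal I)$ is the infimum of $r/t$ over linear codes over $\mathbb F_q$ with all $t_i=t\ge1$.

**Remark 1.** The set $\Lambda_P(\mathcal I)$ is closed under replacing coordinates by zero, so its convex hull is closed under decreasing coordinates. If $P=\{p\}$, every rational point of this hull is the rate vector of a code over $\mathbb F_p$, and hence over every finite field of characteristic $p$. To see this, write the point as a rational convex combination, view each code over $\mathbb F_p$, and take a direct sum with suitable multiplicities.

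### D. Overview of Polymatroids

A *polymatroid* on a finite set $N$ is a monotone submodular function $h:2^N\to\mathbb R$ with $h(\emptyset)=0$. We write unions by juxtaposition, and put
$$h(A|B)=h(AB)-h(B),\qquad I(A;B)=h(A)-h(A|B).$$
The *dependency* $v\leftarrow A$, read "$A$ determines $v$", is the condition $h(v|A)=0$. Sets are *independent* if the rank of their union is the sum of their ranks.

A *linear rank function* has the form $J\mapsto\dim\sum_{i\in J}U_i$, for subspaces $U_i$ of a finite-dimensional vector space. A polymatroid is *entropic* if it lists the joint entropies $\mathsf H$ of finite random variables. It is *almost entropic* if it is a limit of entropic polymatroids.

**Proposition 1.** *The following hold.*

1. *The almost entropic polymatroids on $N$ form a closed convex cone [20]. In particular, it contains every conditional entropy function $A\mapsto\mathsf H(X_A|Z)$.*
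2. *(Ahlswede–Körner lemma; see [21], [22].) If $h$ is almost entropic and $A,B,Z\subseteq N$, then $h$ has an almost entropic extension by an element $g$ with*
$$h(g)\le I(AB;Z),\qquad h(A|g)\le h(A|Z),\qquad h(B|g)\le h(B|Z).$$
3. *(Tightening [23].) If $h$ is almost entropic, then so is $A\mapsto h(A)-\sum_{v\in A}h(v|N\setminus v)$.*

Each dependency or independence condition says that a nonnegative linear form vanishes. A list of such conditions therefore defines a face of the almost entropic cone.

### E. Frames in Modular Lattices

A *4-frame* in a modular lattice with least element $0$ consists of independent elements $a_1,\dots,a_4$ and elements $c_{ij}=c_{ji}$ such that, for distinct $i,j,k$,

$$a_i\wedge c_{ij}=0,\qquad a_i\vee c_{ij}=a_i\vee a_j,\qquad c_{ik}=(c_{ij}\vee c_{jk})\wedge(a_i\vee a_k).$$

For $i\ne j$, let $\mathcal R_{ij}$ be the set of lattice elements $u$ with $u\wedge a_j=0$ and $u\vee a_j=a_i\vee a_j$. The next result is von Neumann's construction of the coordinate ring [24]. It does not require the lattice to be complemented [25], [26].

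**Proposition 2.** *For every 4-frame in a modular lattice there are a ring $\mathcal R$ and bijections $x\mapsto x_{ij}$ from $\mathcal R$ to $\mathcal R_{ij}$ such that $0_{ij}=a_i$, $1_{ij}=c_{ij}$, and, for distinct $i,j,k$,*

$$(xy)_{ik}=(x_{ij}\vee y_{jk})\wedge(a_i\vee a_k).\tag{3}$$

*Moreover, with $\hat x=(x_{12}\vee a_3)\wedge(c_{13}\vee a_2)$,*

$$(x+y)_{12}=(\hat x\vee y_{32})\wedge(a_1\vee a_2).\tag{4}$$

## III. THE CLASS $P$ POLYMATROID INSTANCES

**Theorem 1.** *For every $n$ and every nonempty finite or cofinite set $P$ of primes, there are a finite set $N\supseteq[n]$ and an explicit list of dependency and independence conditions on $N$ with the following property. A function on $2^{[n]}$ extends to an almost entropic polymatroid on $N$ satisfying the list if and only if it is a finite nonnegative combination of linear rank functions over $P$-fields.*

The necessity rests on Propositions 3 and 4, and the sufficiency on Examples 1 and 2. These are combined in Subsection III-D.

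### A. From Entropies to a Ranked Ring

A *triple system* on a finite set $E$ is an almost entropic polymatroid on three disjoint copies $E^1,E^2,E^3$ of $E$, called *layers*, such that:

- the layers are pairwise independent;
- for each $v\in E$, any two of $v^1,v^2,v^3$ determine the third.

For $A\subseteq E$ we have $h(A^1)=h(A^1|A^3)=h(A^2|A^3)=h(A^2)$. By symmetry, all layers carry the same polymatroid, which we denote by $h(A)$.

A triple system is a tensor product with the uniform matroid $U_{2,3}$. The link between such products and common information is known [27]. The point of the next lemma is that, in the almost entropic case, the extension is again a triple system. A single product therefore suffices for unlimited iteration.

**Lemma 1.** *Given a triple system on $E$, there are a modular lattice $\mathcal L$, a strictly increasing function $h$ on $\mathcal L$, and a map $E\to\mathcal L$ such that*
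$$h(u\vee v)+h(u\wedge v)=h(u)+h(v)$$
*for all $u,v\in\mathcal L$, and the join of each $A\subseteq E$ has rank $h(A)$.*

*Proof.* Let $A,B\subseteq E$, and put $c=I(A;B)$ and $Z=A^2B^3$. Then $h(Z)=h(A)+h(B)$. Given $A^1$, the sets $Z$ and $A^3B^3$ determine each other. Given $B^1$, so do $Z$ and $A^2B^2$. Independence of the layers gives
$$h(Z|A^1)=h(Z|B^1)=h(Z|A^1B^1)=h(AB).$$
Thus $Z$ has mutual information $c$ with each of $A^1$, $B^1$ and $A^1B^1$.

Proposition 1(2) provides $g^1$ with $h(g^1)\le c$, $I(A^1;g^1)\ge c$ and $I(B^1;g^1)\ge c$. Hence $h(g^1)=c$, and each of $A^1$ and $B^1$ determines $g^1$. Adjoin $g^2$ and $g^3$ in the same way.

The enlarged layers remain pairwise independent, so any two of the $g^k$ have joint rank $2c$. All three are determined by $A^1A^2$, and also by $B^1B^2$. Therefore
$$h(g^1g^2g^3)\le I(A^1A^2;B^1B^2)=2c,$$
and we have a triple system on $E\cup\{g\}$.

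Repeat this countably often, so that every pair of finite subsets of the growing ground set is eventually treated. Let $\mathcal L$ consist of these finite subsets, ordered by determination, with sets that determine each other identified. The join is the union. The meet of $A$ and $B$ is the element $g$ above: if both determine $C$, then $h(Cg)\le I(A;B)=h(g)$, so $g$ determines $C$.

The rank identity is now the equation $h(g)=I(A;B)$. A lattice with a strictly increasing function satisfying this identity is modular. ∎

**Remark 2.** Lemma 1 alone does not give linearity. Any family of quotients of a finite group gives a triple system, by evaluation at two independent uniform elements and their product. The cone of such entropy functions is strictly larger than even the abelian one [28].

**Definition 3 (Ranked Ring).** A *ranked ring* is a ring with a function $\rho$ into $[0,1]$ such that

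- (R1) $\rho(1)=1$, and $\rho(x)=0$ if and only if $x=0$;
- (R2) $\rho(xy)\le\min\{\rho(x),\rho(y)\}$;
- (R3) $\rho(x+y)\le\rho(x)+\rho(y)$;
- (R4) $\rho(xz)+\rho(zy)\le\rho(z)+\rho(xzy)$.

By (R2) and (R3), $|\rho(x+y)-\rho(x)|\le\rho(y)$. By (R3), and (R4) with $z=x+y$, the rank is additive on orthogonal idempotents.

**Lemma 2.** *Suppose that the lattice of Lemma 1 has a 4-frame with all $h(a_i)=1$. Then its coordinate ring is ranked by $\rho(x)=h(a_1|x_{12})=h(x_{12}|a_1)$.*

*Proof.* Each $x_{ij}$ has rank one, which gives the equality in the statement and (R1). Put $\rho_{ij}(x)=h(a_i|x_{ij})$. We use repeatedly that $h(a_i|M)=1-h(a_i\wedge M)$ for $M\in\mathcal L$.

For $M=x_{ij}\vee y_{jk}$, equation (3) gives $\rho_{ik}(xy)=h(a_i|M)$. This is at most $\rho_{ij}(x)$. Since $a_i\le M\vee a_j$, it is also at most $h(a_j|M)\le\rho_{jk}(y)$. Taking $x=1$ or $y=1$ and permuting the indices shows that all the $\rho_{ij}$ coincide. Then (R2) follows.

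For $M=\hat x\vee y_{32}$, modularity gives $\hat x\vee a_3=x_{12}\vee a_3$. By (4),
$$\rho(x+y)=h(a_1|M)\le h(a_3|M)+h(a_1|M\vee a_3)\le\rho(y)+\rho(x).$$

For (R4), observe that if $M\wedge a_j=0$ and $x_{ij}\le M$, then
$$M\wedge(a_i\vee a_j)=M\wedge(x_{ij}\vee a_j)=x_{ij},$$
so $h(a_i|M)=\rho(x)$. Take $M_1=x_{12}\vee z_{23}$ and $M_2=M_1\vee y_{34}$. Counting ranks gives $M_1\wedge a_3=0$ and $M_2\wedge a_4=0$. By (3), $M_1$ lies above $z_{23}$ and $(xz)_{13}$, and $M_2$ lies above $(zy)_{24}$ and $(xzy)_{14}$. Since $a_1\le M_1\vee a_2$,
$$\rho(zy)-\rho(xzy)=h(a_2|M_2\vee a_1)\le h(a_2|M_1\vee a_1)=\rho(z)-\rho(xz).\qquad∎$$

### B. From Equations to Dependencies

A *system* is a finite set of polynomial equations with integer coefficients in noncommuting unknowns. By naming subexpressions, we can write it using *gates* of the four forms
$$z=0,\qquad z=1,\qquad z=x+y,\qquad z=xy.$$
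An integer $k\ge2$ takes $O(\log k)$ gates. We may also name finitely many further polynomials. None of this changes the solutions in any ring.

The following encoding is a three-layer version of the classical von Staudt construction, as used for lattices in [29].

**Definition 4 (Polymatroid Instance $\mathcal N(\Gamma)$).** Let $\Gamma$ be a system in gate form. The set $E$ consists of $a_1,\dots,a_4$, the six elements $c_{ij}=c_{ji}$, and four elements $[x]_{12},[x]_{13},[x]_{32},[x]_+$ for each unknown $x$. The ground set is $V=E^1\cup E^2\cup E^3$. An element written without a superscript belongs to the first layer, except in (D1)–(D3), which are imposed in every layer.

- (D1) For distinct $i,j,k$, any two members of $\{a_i,a_j,c_{ij}\}$ determine the third, and likewise for $\{c_{ij},c_{jk},c_{ik}\}$.
- (D2) For each unknown $x$,
$$\begin{aligned}
&[x]_{12}\leftarrow a_1a_2, &&a_1\leftarrow[x]_{12}\,a_2,\\
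&[x]_{13}\leftarrow[x]_{12}\,c_{23}, &&[x]_{13}\leftarrow a_1a_3,\\
&[x]_{32}\leftarrow[x]_{12}\,c_{13}, &&[x]_{32}\leftarrow a_2a_3,\\
&[x]_{+}\leftarrow[x]_{12}\,a_3, &&[x]_{+}\leftarrow c_{13}a_2.
\end{aligned}$$
- (D3) For a gate $z=0$, $z=1$, $z=x+y$ or $z=xy$, the element $[z]_{12}$ is determined by $a_1$, by $c_{12}$, by $[x]_+[y]_{32}$ or by $[x]_{13}[y]_{32}$, respectively.
- (D4) For each $v\in E$, any two of $v^1,v^2,v^3$ determine the third.
- (I) The layers are pairwise independent. The elements $a_1,\dots,a_4$ are independent, each $c_{ij}$ is independent of $a_i$, and each $[x]_{12}$ is independent of $a_2$.

A *model* is an almost entropic polymatroid on $V$ satisfying all these conditions.

In a model, $h(a_j)=h(a_j|a_i)=h(c_{ij}|a_i)=h(c_{ij})$. So all $a_i$ and $c_{ij}$ have the same rank. If this rank is zero, then $h=0$. If it is one, we call the model *normalized*.

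**Example 1 (Linear Models).** Take a solution of $\Gamma$ in $d\times d$ matrices over a finite field $\mathbb F$. Let $\xi_i^1,\xi_i^2\in\mathbb F^d$, $i\in[4]$, be independent and uniform, and put $\xi_i^3=\xi_i^1+\xi_i^2$. In each layer set $a_i=\xi_i$, set $c_{ij}=\xi_i-\xi_j$ for $i<j$, and set
$$[x]_{ij}=\xi_i-x\xi_j,\qquad [x]_+=\xi_1-x\xi_2-\xi_3.$$
These variables satisfy (I), and every dependency holds through a linear map. For instance, $[xy]_{12}=[x]_{13}+x[y]_{32}$ and $[x+y]_{12}=[x]_++[y]_{32}$.

**Proposition 3.** *Every normalized model of $\mathcal N(\Gamma)$ yields a solution of $\Gamma$ in a ranked ring, in which each unknown satisfies*
$$\rho(x)=h(a_1|[x]_{12})=h([x]_{12}|a_1).$$

*Proof.* Apply Lemma 1. The first two frame axioms follow from (D1) and (I). By (D1), $c_{ik}$ lies below $(c_{ij}\vee c_{jk})\wedge(a_i\vee a_k)$. This meet has rank at most $2+2-3=1$, so it equals $c_{ik}$. Thus Lemma 2 applies.

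By (D2) and (I), $[x]_{12}\in\mathcal R_{12}$. We assign to $x$ the corresponding ring element. Then (D2) and (3) give
$$[x]_{13}\le x_{13},\qquad [x]_{32}\le x_{32},\qquad [x]_+\le\hat x.$$
For a gate $z=xy$, condition (D3) now gives $z_{12}\le(xy)_{12}$. Both sides have rank one, so $z=xy$. Sum gates follow in the same way from (4), and constant gates from $0_{12}=a_1$ and $1_{12}=c_{12}$. ∎

### C. From a Ranked Ring to Finite Fields

Let $\Sigma$ be a system in which some unknowns $D_1,\dots,D_s$ are *marked*. A *matrix solution of type $(r,\boldsymbol t)$* is a solution in $r\times r$ matrices over a finite field, with $r\ge1$, in which each $D_j$ is a diagonal zero-one matrix of rank $t_j$. Put

$$\mathcal T(\Sigma)=\{\boldsymbol 0\}\cup\{\boldsymbol t/r^2:\ \Sigma\text{ has a matrix solution of type }(r,\boldsymbol t)\}.$$

Since $t_j\le r$, only finitely many of these points lie outside any neighborhood of $\boldsymbol 0$. So $\mathcal T(\Sigma)$ and its convex hull are compact.

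We now describe the tensor square of a matrix solution by finitely many equations that do not mention $r$.

**Definition 5 (Squared System $\Sigma^{\square}$).** Add unknowns $S,T,\sigma,L,\Delta$. Abbreviate
$$x'=\sigma x\sigma,\qquad f=1-ST,\qquad e=ff'.$$
The equations are:

- (S1) those of $\Sigma$, together with $D_j^2=D_j$, $STS=S$ and $TST=T$;
- (S2) $\sigma^2=1$, and $xy'=y'x$ whenever each of $x,y$ is $S$, $T$ or an unknown of $\Sigma$;
- (S3) $\sigma e=e$;
- (S4) $Lf'=f'$, $\ SS'L=LSS'L$ and $S(1-T'S')L=0$;
- (S5) $\Delta e=e$, $\ SS'\Delta=\Delta SS'\Delta$ and $D\Delta=D'\Delta$ for $D\in\{D_1,\dots,D_s,TS\}$.

**Example 2 (Tensor Squares).** Take a matrix solution of type $(r,\boldsymbol t)$, acting on the standard basis $b_0,\dots,b_{r-1}$ of $\mathbb F^r$. Let $Sb_j=b_{j+1}$, with $b_r=0$, and let $T$ be the transpose of $S$. Then $f$ projects onto $b_0$.

Let all these matrices act on the first factor of $\mathbb F^r\otimes\mathbb F^r$, and let $\sigma$ exchange the factors. Let $L$ and $\Delta$ be the coordinate projections onto the vectors $b_i\otimes b_j$ with $i\ge j$ and with $i=j$, respectively. This solves $\Sigma^\square$ in $r^2\times r^2$ matrices. The last equation of (S4) holds because the image of $(1-T'S')L$ is spanned by $b_{r-1}\otimes b_{r-1}$. The matrix $D_jf'$ has rank $t_j$.

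The next proposition shows that every solution in a ranked ring has the same ranks $\rho(D_jf')$ as a mixture of these examples. Condition (S4) supplies finiteness, (S3) supplies commutativity, and (S5) lets us count dimensions.

**Proposition 4.** *Every solution of $\Sigma^\square$ in a ranked ring satisfies*
$$\big(\rho(D_1f'),\dots,\rho(D_sf')\big)\in\operatorname{conv}\mathcal T(\Sigma).$$

*Proof.* Let $\mathcal A$ be the subring generated by $S$, $T$ and the unknowns of $\Sigma$. By (S2), $x\mapsto x'$ is an involutive automorphism of the ambient ring, and $\mathcal A$ commutes with $\mathcal A'$. By (S1), $f$ is idempotent and $fS=Tf=0$.

*Step 1: powers of $S$ have small rank on $f'$.* We claim that

$$\rho(S^nf')\le\frac1{n+1}\qquad(n\ge0).\tag{5}$$

By (S4) and induction, $L$ fixes $(SS')^jf'$ for every $j$. The last equation of (S4) then gives
$$T'S'^{\,j+1}S^{j+1}f'=S'^{\,j}S^{j+1}f'.$$
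Put $\theta_j=S'^{\,j}S^nf'$. Multiplying by $S^{n-j-1}$ gives $T'\theta_{j+1}=\theta_j$ for $j<n$. Also $T'\theta_0=0$. Thus, for $0\le j\le n$, we have $T'^{\,j}\theta_j=\theta_0$ and $T'^{\,j+1}\theta_j=0$. Apply (R4) with $x=T'$, $z=T'^{\,j}$ and $y=\theta_j$:
$$\rho(\theta_0)\le\rho(T'^{\,j})-\rho(T'^{\,j+1}).$$
Summing over $j$ proves (5).

*Step 2: the scalars commute.* By (S3), $e\sigma=\sigma e'=\sigma e=e$. Hence, for $x\in\mathcal A$,

$$\langle x\rangle:=exe=ex'e,\qquad\text{that is,}\qquad \langle x\rangle=(fxf)f'=f(fxf)'.\tag{6}$$

The set $K=e\mathcal Ae$ is a ring with unit $e$. It is commutative, because $(fxf)f'$ commutes with $f(fyf)'$. This is the Eckmann–Hilton argument [30].

*Step 3: coordinates.* Define
$$v_j=S^je,\qquad \bar v_j=eT^j,\qquad \epsilon_j=\bar v_jv_j=\langle T^jS^j\rangle.$$
By (S5), $\Delta$ fixes $(SS')^je$. So $D(SS')^je=D'(SS')^je$ for each $D$ listed in (S5). Multiplying on the left by $f'T'^{\,j}$ and using (6), we obtain

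$$Dv_j\epsilon_j=v_j\langle T^jDS^j\rangle.\tag{7}$$

We prove $v_j\epsilon_j=v_j$ by induction, the case $j=0$ being clear. Assuming it for $j$, equation (7) with $D=TS$ gives
$$Tv_{j+1}=v_j\epsilon_{j+1}.$$
Multiplying by $S$ and using $STS=S$ gives $v_{j+1}=v_{j+1}\epsilon_{j+1}$, as required.

We also have $v_{j+1}\epsilon_j=Sv_j\epsilon_j=v_{j+1}$. Multiplying these identities on the left by $\bar v_{j+1}$ shows that $e=\epsilon_0,\epsilon_1,\dots$ are idempotents of $K$ with $\epsilon_{j+1}\epsilon_j=\epsilon_{j+1}$. The formula for $Tv_{j+1}$, together with $Te=eS=0$, gives the first identity below. The second telescopes, since $f=1-ST$:

$$\bar v_iv_j=\delta_{ij}\epsilon_j,\qquad \sum_{j<n}v_j\bar v_j=(1-S^nT^n)f'.\tag{8}$$

For marked $D$, put $D^{(j)}=\bar v_jDv_j$. Equation (7) now reads $Dv_j=v_jD^{(j)}$. Since $D^2=D$, each $D^{(j)}$ is an idempotent of $K\epsilon_j$. Moreover, $\bar v_iDv_j=0$ for $i\ne j$.

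*Step 4: matrix solutions.* Fix $r\ge1$, and put
$$\eta_r=\epsilon_{r-1}-\epsilon_r,\qquad k=f(T^{r-1}S^{r-1}-T^rS^r)f.$$
By (6), $\eta_r=fk'$. The element $k'$ commutes with $\mathcal A$, and $k'f'=k'$. Hence $k'v_j=v_j\eta_r$, which is zero for $j\ge r$. Multiplying the second identity of (8) by $k'$ gives, for all $n\ge r$,
$$k'-\sum_{j<r}v_j\eta_r\bar v_j=k'S^nf'T^n.$$
The left side does not depend on $n$, and by (5) its rank is at most $1/(n+1)$. It is therefore zero. Consequently, for $x,y\in\mathcal A$,
$$\bar v_ixyv_j\eta_r=\bar v_ixk'yv_j=\sum_{l<r}(\bar v_ixv_l)\,\eta_r\,(\bar v_lyv_j).$$
It follows that
$$\phi_r(x)=(\bar v_ixv_j\eta_r)_{0\le i,j<r}$$
is a homomorphism from $\mathcal A$ to the $r\times r$ matrices over the commutative ring $K\eta_r$. It is unital by (8).

The idempotents $D^{(j)}\eta_r$, with $D$ marked and $j<r$, generate a finite Boolean algebra with unit $\eta_r$. Let $\alpha$ be one of its atoms, and put
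$$r_\alpha=r,\qquad t_\alpha(D)=|\{j<r:\ D^{(j)}\alpha=\alpha\}|.$$
The entries of the matrices $\phi_r(x)\alpha$, for the unknowns $x$ of $\Sigma$, generate a nonzero finitely generated commutative ring with unit $\alpha$. Its quotient by a maximal ideal is a finite field, by the Nullstellensatz over $\mathbb Z$. Over this field we obtain a solution of $\Sigma$ in $r_\alpha\times r_\alpha$ matrices. In it, each marked $D$ is a diagonal zero-one matrix of rank $t_\alpha(D)$. Thus $\boldsymbol t_\alpha/r_\alpha^2\in\mathcal T(\Sigma)$.

*Step 5: weights.* Let $D$ be marked. By (8), the elements $Dv_j\bar v_j=v_jD^{(j)}\bar v_j$ are orthogonal idempotents. By (R2), their ranks are $\rho(D^{(j)})$. The sum of the first $n$ of them differs from $Df'$ by $DS^nf'T^n$, whose rank tends to zero by (5). Also $\rho(\epsilon_n)\le\rho(S^nf')\to0$. Therefore

$$\rho(Df')=\sum_{j\ge0}\rho(D^{(j)})=\sum_{r\ge1}\sum_{j<r}\rho(D^{(j)}\eta_r)=\sum_\alpha\rho(\alpha)\,t_\alpha(D),\tag{9}$$

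where $\alpha$ runs over the atoms for all $r$.

Finally, (6) and (8) give
$$eT^iT'^{\,j}S^kS'^{\,l}e=\delta_{ik}\delta_{jl}\,\epsilon_i\epsilon_j.$$
So the elements $S^iS'^{\,j}\epsilon_i\epsilon_jT^iT'^{\,j}$ are orthogonal idempotents of ranks $\rho(\epsilon_i\epsilon_j)$. Hence
$$1\ge\sum_{i,j\ge0}\rho(\epsilon_i\epsilon_j)=\sum_{r\ge1}r^2\rho(\eta_r)=\sum_\alpha r_\alpha^2\rho(\alpha).$$
Thus (9) expresses our vector as a countable convex combination of the points $\boldsymbol t_\alpha/r_\alpha^2$, with weights $r_\alpha^2\rho(\alpha)$, and of $\boldsymbol 0$. Since $\operatorname{conv}\mathcal T(\Sigma)$ is compact, it contains this vector. ∎

### D. Proof of Theorem 1

For each nonempty $J\subseteq[n]$, take unknowns $M_J,Z_J$ and a marked unknown $D_J$. For each $i\in J$, take unknowns $A_{iJ},C_{Ji}$. Let $\Sigma$ consist of (1) and

$$M_J=D_JM_J,\qquad D_J=M_JZ_J,\qquad M_{\{i\}}=A_{iJ}M_J,\qquad M_J=\sum_{i\in J}C_{Ji}M_{\{i\}}.$$

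In a matrix solution, $t_J=\operatorname{rank}M_J$ is the dimension of the sum of the row spaces of the $M_{\{i\}}$, $i\in J$. Conversely, any subspaces $U_1,\dots,U_n$ of $\mathbb F^r$, over a $P$-field, give a matrix solution: take for $M_J$ a basis of $\sum_{i\in J}U_i$ padded with zero rows. So the vectors $\boldsymbol t$ that occur are exactly the linear rank functions over $P$-fields.

Put $\Sigma^\square$ in gate form, naming each $z_J=M_Jf'$. Add elements $y_1,\dots,y_n$ to $\mathcal N(\Sigma^\square)$ and identify them with $[n]$. Writing $y_J=\{y_i:i\in J\}$, impose
$$y_i\leftarrow a_2,\qquad y_i\leftarrow a_1[z_J]_{12}\quad(i\in J),\qquad [z_J]_{12}\leftarrow a_1y_J.$$
This defines $N$ and the list of conditions.

*Necessity.* Let $h$ be almost entropic and satisfy the list. If $h(a_1)=0$, then $h=0$. Otherwise, normalize $h$ and apply Proposition 3. Since $a_2$ determines $y_J$ and is independent of $a_1$,
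$$h(y_J)=h(y_J|a_1)=h([z_J]_{12}|a_1)=\rho(M_Jf').$$
Now $M_Jf'=D_Jf'M_J$ and $D_Jf'=M_Jf'Z_J$, so this equals $\rho(D_Jf')$. Proposition 4 gives the required combination.

*Sufficiency.* Given subspaces over a $P$-field, use Examples 2 and 1, and put $y_i=z_{\{i\}}\xi_2^1$. All the conditions hold, and $\mathsf H(y_J)=t_J\log|\mathbb F|$. The conditions define a convex cone, so nonnegative combinations extend as well. ∎

**Example 3 (Matroids).** Take $P=\{p\}$. As in Remark 1, an integer point of the cone in Theorem 1 has a positive integer multiple that is a linear rank function over $\mathbb F_p$. So a matroid has a vector linear representation in characteristic $p$ exactly when its rank function has an almost entropic extension satisfying the list.

Theorem 1 also turns each linear rank inequality into a family of unconditional information inequalities, with a trade-off between coefficients like that in Matúš's series [31]. Let $\operatorname{def}(h)$ be the sum of the nonnegative forms that the list sets to zero.

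**Corollary 1.** *A linear form $\ell$ on functions $2^{[n]}\to\mathbb R$ is nonnegative on all linear rank functions over $P$-fields if and only if, for every $\varepsilon>0$, there is a constant $C$ such that*
$$\ell(h|_{[n]})+\varepsilon\,h(N)+C\operatorname{def}(h)\ge0$$
*for every entropic polymatroid $h$ on $N$.*

*Proof.* If these inequalities hold, apply them to the extensions constructed above and let $\varepsilon\to0$.

Conversely, suppose that $\ell$ is nonnegative on the linear rank functions. The almost entropic $h$ with $h(N)=1$ and $\ell(h|_{[n]})\le-\varepsilon$ form a compact set. By Theorem 1, $\operatorname{def}$ is positive on this set, and hence bounded away from zero. Since $\ell$ is bounded there, a sufficiently large $C$ works. Homogeneity completes the proof. ∎

## IV. THE CLASS $P$ INDEX CODING INSTANCES

### A. On the Reduction from Dependencies to Index Coding

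Fix $\mathcal I=\{B_i,\ i\in[m]\}$. Let $\Sigma$ have unknowns $G_i,H_i$ for $i\in[m]$, and marked unknowns $D_0,\dots,D_m$. Its equations are (1) and

$$D_0=1,\qquad G_iH_i=D_i,\qquad G_iH_j=0\quad(i\in[m],\ j\in B_i).$$

**Lemma 3.** *The system $\Sigma$ has a matrix solution of type $(r,(t_0,\boldsymbol t))$ if and only if $t_0=r$ and $\mathcal I$ has an $(r,\boldsymbol t)$ linear code over a $P$-field.*

*Proof.* Given a code, (2) implies $t_i\le r$, so we may pad its matrices with zeros. Given a matrix solution, keep the rows of $G_i$ and the columns of $H_i$ at the positions where $D_i$ has a one. These satisfy (2). ∎

Put $\Sigma^\square$ in gate form, naming
$$z_0=f',\qquad z_i=1-D_if'\quad(i\in[m]).$$
Let $V$ be the ground set of $\mathcal N(\Sigma^\square)$. For $0\le i\le m$, add two elements $u_i,w_i$ and the dependencies

$$u_i\leftarrow Vw_i,\qquad w_i\leftarrow Vu_i,\qquad a_1\leftarrow u_i[z_i]_{12}.\tag{10}$$

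Let $\mathcal D$ consist of (D1)–(D4) and (10), each written with a single element on the left. Put
$$U=V\cup\{u_0,\dots,u_m\},\qquad W=\{w_0,\dots,w_m\},\qquad b=|U|-8.$$
Every element of $U\cup W$ is the left side of at least one dependency.

We turn dependencies into users through the duality between index codes and storage codes [32]. To make the instance unicast, we use the padding messages of Maleki, Cadambe and Jafar [13].

**Definition 6 (Class $P$ Index Coding Instance $\mathcal I_P$).** For each dependency $\delta=(v\leftarrow J)$ in $\mathcal D$ there is a message $X_\delta$. The messages with the same left side $v$ form the *block* $X_v$. For each $v\in U$ there is also a *padding message* $Q_v$. Every message is wanted by exactly one user.

- The user wanting $X_\delta$ knows all padding messages, the other messages of $X_v$, and the blocks $X_j$ for $j\in J$.
- The user wanting $Q_v$ knows every other message except those of $X_v$.

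The system $\Sigma^\square$ has $O(m^2)$ equations, all of bounded length apart from (1). Hence $\mathcal I_P$ has $O(m^2+\log\Pi)$ users.

Give length $1$ to each message of $X_v$ for $v\in U$, length $b-1$ to each $Q_v$, and length $R_i$ to the single message of $X_{w_i}$. Let $\mathcal S_P(\mathcal I)$ be the set of vectors $(R_0,\dots,R_m)$ for which these lengths are achievable with broadcast length $b$. This is a section of the Shannon capacity region of $\mathcal I_P$. Its definition places no algebraic restriction on the alphabets or the codes.

### B. The Capacity Region of the Class $P$ Instance

**Theorem 2.** *For every index coding instance $\mathcal I$ and every nonempty finite or cofinite set $P$ of primes,*

$$\mathcal S_P(\mathcal I)=\Big(\operatorname{conv}\Big(\{(1,\boldsymbol 0)\}\cup\Big\{\Big(1-\frac1r,\ \frac{\boldsymbol t}{r^2}\Big)\Big\}\Big)\Big)^{\downarrow},\tag{11}$$

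*where $(r,\boldsymbol t)$ ranges over the parameters of the linear codes for $\mathcal I$ over $P$-fields. The same formula holds when zero error is required.*

Propositions 5 and 6 prove the two inclusions.

**Proposition 5.** *Every point on the right side of (11) is achievable with zero error.*

*Proof.* Take an $(r,\boldsymbol t)$ code over a $P$-field $\mathbb F$, and put $d=r^2$. By Lemma 3 and Examples 2 and 1, the elements of $V$ become linear functions of eight free vectors in $\mathbb F^d$. Put $d_i=d-\operatorname{rank}z_i$, so that $d_0=r^2-r$ and $d_i=t_i$ for $i\in[m]$.

Let $w_i\in\mathbb F^{d_i}$ be further free vectors. Let $u_i\in\mathbb F^d$ consist of $w_i$ followed by the coordinates of $z_i\xi_2^1$ in a basis of the column space of $z_i$. Then (10) holds, since $a_1=[z_i]_{12}+z_i\xi_2^1$.

The resulting assignments to $U\cup W$ form a subspace $\mathcal C$ of dimension $8d+\sum_id_i$ and codimension $bd$. For each dependency $v\leftarrow J$, a member of $\mathcal C$ that vanishes on $J$ also vanishes at $v$. Let $[\boldsymbol M_v]_{v\in U\cup W}$ be a parity-check matrix of $\mathcal C$ with $bd$ rows.

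For $v\in U$, choose a matrix $\boldsymbol N_v$ with $(b-1)d$ independent columns whose span meets the column space of $\boldsymbol M_v$ only in zero. Write $\bar X_v$ for the sum of the messages in the block $X_v$, and broadcast
$$Y=\sum_{v\in U\cup W}\boldsymbol M_v\bar X_v+\sum_{v\in U}\boldsymbol N_vQ_v.$$

The user wanting $Q_v$ obtains $\boldsymbol M_v\bar X_v+\boldsymbol N_vQ_v$, which determines $Q_v$. Now consider the user for $\delta=(v\leftarrow J)$, and two message tuples that give it the same broadcast and side information. Their vectors $\bar X$ differ by a member of $\mathcal C$ that vanishes on $J$. So they have the same $\bar X_v$, and hence the same $X_\delta$.

With scale $d\log|\mathbb F|$ per repetition, this code achieves $(1-1/r,\boldsymbol t/r^2)$. Taking $\boldsymbol t=\boldsymbol 0$ and $r\to\infty$ gives $(1,\boldsymbol 0)$. Time sharing and shortening give the remaining points. ∎

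**Proposition 6.** *Every point of $\mathcal S_P(\mathcal I)$ belongs to the right side of (11).*

*Proof.* Take a sequence of codes as in Definition 1, and let $Q$ denote all the padding messages. Along a subsequence, the limits
$$h_0(A)=\lim\tau^{-1}\mathsf H(X_A|Y,Q),\qquad A\subseteq U\cup W,$$
exist. By Proposition 1(1), $h_0$ is almost entropic.

*The dependencies.* Let $k_v$ be the number of messages in $X_v$. For $v\in U$ we have $h_0(v)\le k_v$. For each dependency $v\leftarrow J$, Fano's inequality gives $h_0(v|J)\le k_v-1$.

Let $\Omega$ be the side information of the user wanting $Q_v$. Independence of the messages gives
$$\mathsf H(X_v,Q_v|Y,\Omega)\ge\big(k_v+(b-1)-b\big)\tau-o(\tau),$$
while $\mathsf H(Q_v|Y,\Omega)=o(\tau)$. So the conditional rank of $v$, given all other elements, is at least $k_v-1$. By the previous paragraph, it equals $k_v-1$. For $w_i$, Fano's inequality gives $h_0(w_i|Vu_i)=0$.

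Let $h$ be the tightening of $h_0$ from Proposition 1(3). It is almost entropic and satisfies every dependency in $\mathcal D$. Moreover, $h(v)\le1$ for $v\in U$, $h(w_i)\le R_i$, and
$$h(U\cup W)\ge\sum_{v\in U}k_v+\sum_iR_i-b-\sum_{v\in U}(k_v-1)=8+\sum_iR_i.$$

*The independence conditions.* The eight elements $a_i^k$ of any two layers determine $V$, and $V\cup W$ determines $U$. The last inequality therefore forces
$$h(V)=8,\qquad h(w_i|V)=R_i.$$
So those eight elements are independent and have rank one. Each layer is determined by its own four, and hence the layers are pairwise independent. Also $h(a_ic_{ij})=h([x]_{12}a_2)=2$, which gives the rest of (I). Thus the restriction of $h$ to $V$ is a normalized model, and Proposition 3 applies.

*The rates.* By (10),
$$1\ge h(u_i|[z_i]_{12})=h(a_1|[z_i]_{12})+h(u_i|a_1[z_i]_{12})\ge\rho(z_i)+h(u_i|V)\ge\rho(z_i)+R_i.$$
Since $D_0=1$ and each $D_if'$ is idempotent, this says
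$$R_0\le1-\rho(D_0f'),\qquad R_i\le\rho(D_if')\quad(i\in[m]).$$
By Proposition 4 and Lemma 3, the vector $(\rho(D_if'))_{0\le i\le m}$ is a convex combination of $\boldsymbol 0$ and of points $(1/r,\boldsymbol t/r^2)$ coming from linear codes over $P$-fields. This gives (11). ∎

### C. Recovering the Linear Rates

**Corollary 2.** *For every $\mathcal I$ and every nonempty finite or cofinite set $P$ of primes,*

$$\Big\{\frac{(R_1,\dots,R_m)}{1-R_0}:\ \boldsymbol R\in\mathcal S_P(\mathcal I),\ R_0<1\Big\}=\operatorname{conv}\Lambda_P(\mathcal I).\tag{12}$$

*For $P=\{p\}$ and $0\le\varepsilon\le1$, let $F_p(\varepsilon)$ be the largest $R$ such that $(1-\varepsilon,R,\dots,R)\in\mathcal S_P(\mathcal I)$. Then, for every power $q$ of $p$,*

$$\lim_{\varepsilon\downarrow0}\frac{F_p(\varepsilon)}{\varepsilon}=\frac1{\lambda_q(\mathcal I)}.\tag{13}$$

*Moreover, some linear code over $\mathbb F_q$ attains $\lambda_q(\mathcal I)$ if and only if $F_p$ is linear on an interval $[0,\varepsilon_0]$ with $\varepsilon_0>0$.*

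*Proof.* By (11), each $\boldsymbol R\in\mathcal S_P(\mathcal I)$ satisfies
$$1-R_0\ge\sum_j\frac{\mu_j}{r_j},\qquad (R_1,\dots,R_m)\le\sum_j\frac{\mu_j}{r_j}\cdot\frac{\boldsymbol t_j}{r_j}$$
for finitely many codes and weights $\mu_j\ge0$. With Remark 1, this gives one inclusion in (12). For the other, given a convex combination $\sum_j\gamma_j\boldsymbol t_j/r_j$, take $\mu_j=\varepsilon\gamma_jr_j$ with $\varepsilon$ small, and put the remaining weight on $(1,\boldsymbol 0)$.

The function $F_p$ is concave, and $F_p(0)=0$. So the limit in (13) is the supremum of $F_p(\varepsilon)/\varepsilon$. By (12), this is the supremum of the numbers $\gamma$ with $(\gamma,\dots,\gamma)\in\operatorname{conv}\Lambda_{\{p\}}(\mathcal I)$. By Remark 1, it equals $1/\lambda_q(\mathcal I)$.

Finally, $F_p$ is linear near zero exactly when this supremum is attained. A code of rate $\lambda_q(\mathcal I)$ attains it. Conversely, if it is attained, then it is the maximum of $\gamma$ over the convex hull of finitely many rational rate vectors, and so it is rational. Remark 1 then provides a code. ∎

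**Example 4 ($p$-Fano Instances).** Let $\mathcal I$ have broadcast rate $p+1$, attained by a scalar code in characteristic $p$ and by no linear code in any other characteristic, as in [10]. Then $F_p(\varepsilon)=\varepsilon/(p+1)$ for $0\le\varepsilon\le1/(p+1)$. For every other prime $p'$, we have $F_{p'}(\varepsilon)<\varepsilon/(p+1)$ for all $0<\varepsilon\le1$. The matrix argument of [10] thus becomes a converse for $\mathcal I_{\{p'\}}$ that holds for all codes, over all finite alphabets, with vanishing error.

## V. CONCLUSION

For every nonempty finite or cofinite set of characteristics, linear coding can be described inside Shannon's theory by a finite instance. The convex cone of linear rank functions is a projection of a face of the almost entropic cone. The convex hull of the linear rate vectors of an index coding instance can be read at a vertex of a section of the capacity region of another instance, of quadratic size. In this form, converse bounds for linear codes, including those that depend on the characteristic, become bounds for all codes.

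The construction stores a code with $r$ transmissions in a space of dimension $r^2$, which is why the linear rate appears as a slope. We have not shown that $\lambda_q(\mathcal I)$ can be obtained, up to an explicit affine map, as the broadcast rate of a single instance. We leave that question open.

## REFERENCES

[1] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] R. Dougherty, C. Freiling, and K. Zeger, "Insufficiency of linear coding in network information flow," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

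[5] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. FOCS*, 2011.

[6] J. Connelly and K. Zeger, "Capacity and achievable rate regions for linear network coding over ring alphabets," arXiv:1706.01152.

[7] B. Lindström, "On the algebraic characteristic set for a class of matroids," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[8] R. Dougherty, E. Freiling, and K. Zeger, "Characteristic-dependent linear rank inequalities with applications to network coding," arXiv:1401.2507.

[9] V. Peña and H. Sarria, "Characteristic-dependent linear rank inequalities via complementary vector spaces," arXiv:1903.11587.

[10] A. Sharififar, P. Sadeghi, and N. Aboutorab, "Generalization of the Fano and non-Fano index coding instances," arXiv:2407.12215.

[11] T. Chan and A. Grant, "Dualities between entropy functions and network codes," arXiv:0708.4328.

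[12] M. Effros, S. El Rouayheb, and M. Langberg, "An equivalence between network coding and index coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[13] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding: An interference alignment perspective," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] F. Matúš, "Matroid representations by partitions," *Discrete Math.*, vol. 203, 1999.

[15] R. Dougherty, C. Freiling, and K. Zeger, "Unachievability of network coding capacity," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[16] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[17] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv preprint, 2022.

[18] G. Yashfe, "On the recognition problem for limits of entropy polymatroids," arXiv preprint, 2025.

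[19] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[20] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[21] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, vol. 2, 2002.

[22] O. Farràs, T. Kaced, S. Martín, and C. Padró, "Improving the linear programming technique in the search for lower bounds in secret sharing," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[23] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[24] J. von Neumann, *Continuous Geometry*, Part II. Princeton University Press, 1960.

[25] R. Freese, "The variety of modular lattices is not generated by its finite members," *Trans. Amer. Math. Soc.*, vol. 255, 1979.

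[26] C. Herrmann, "On the arithmetic of projective coordinate systems," *Trans. Amer. Math. Soc.*, vol. 284, 1984.

[27] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, C. Padró, and T. Schwarcz, "Interaction between skew-representability, tensor products, extension properties, and rank inequalities," arXiv preprint, 2025.

[28] S. Khazaei, "Separating Abelian and homomorphic entropy cones," arXiv:2608.09543.

[29] L. Lipshitz, "The undecidability of the word problems for projective geometries and modular lattices," *Trans. Amer. Math. Soc.*, vol. 193, 1974.

[30] B. Eckmann and P. J. Hilton, "Group-like structures in general categories I," *Math. Ann.*, vol. 145, 1962.

[31] F. Matúš, "Infinitely many information inequalities," in *Proc. IEEE ISIT*, 2007.

[32] A. Mazumdar, "Storage capacity of repairable networks," *IEEE Trans. Inf. Theory*, vol. 61, 2015.
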